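# Model Selection Rates for Structural Maxent under Bounded Density Ratios

Claude

*Autonomous unpublished manuscript*

## Abstract

Structural Maxent replaces a search over feature families by one convex problem, but its guarantee decays as $m^{-1/2}$ in the sample size, where the search achieves $1/m$. We show that, under bounded density ratios, this gap can be closed by changing the regularizer. Consider any finite collection of feature blocks on a finite domain, with arbitrary correlations, and a target whose density with respect to the prior is at most a known constant. There is a sample-independent norm for which Maxent, restricted to bounded log-densities, competes with the best such model in every block. The leading constant is one, and the remainder is of order (dimension + code length)$/m$.

The same construction gives this rate out of sample for every Lipschitz, strongly convex loss, when predictions are bounded and the input distribution is known up to constant factors. In general these are existence results. For blocks made of single features, a weighted $L_1$ penalty computable in polynomial time achieves the rate up to a logarithm. We also show that a slack shared by all features can fail, and that the linear dependence on the density ratio is necessary up to logarithms.

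## 1. Introduction

The maximum entropy principle estimates a distribution by the one closest to a prior among those whose feature averages nearly agree with a sample. By duality, letting the disagreement range over a convex set amounts to adding a convex penalty to the log-loss (Dudík et al., 2007). Cortes et al. (2015) divide the features into families and give the $k$th family a slack $\beta_k$ determined by its Rademacher complexity. The log-loss of their Structural Maxent model exceeds that of any Gibbs distribution $\mathsf p_{\mathbf w}$ by $O(\sum_k\beta_k\|\mathbf w_k\|_1)$. One convex problem thus stands in for structural risk minimization over rich families.

This substitution has a cost. If the log-density is a bounded decision tree with $\ell$ leaves, the bound is of order $\sqrt{\ell/m}$, up to logarithms. A penalized search over all trees attains $\ell/m$, again up to logarithms (Barron & Cover, 1991; Barron et al., 1999). We ask whether this loss is inherent in Maxent or comes from the choice of slacks.

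We prove that, when density ratios and log-densities are bounded, it comes from the choice of slacks. Starting from constraints of the usual size, we tighten them until every face of the constraint set is close to the sampling noise. The resulting estimator has the model selection rate with no assumption on the correlations between features and no assumption that a model is correct. It also keeps a guarantee of the Structural Maxent type for weight vectors spread over many blocks.

Earlier fast rates for $L_1$-regularized likelihood require compatibility or restricted eigenvalue conditions (van de Geer, 2008; Kakade et al., 2010), which redundant families such as trees violate. In regression, such conditions are necessary for the Lasso (Bellec, 2018), and coordinate-separable penalties can be confined to the slow rate even for sparse targets (Zhang et al., 2017). Our penalties are separable only over overlapping blocks, as in Jacob et al. (2009).

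The closest positive results concern $Q$-aggregation (Rigollet, 2012; Lecué & Rigollet, 2014) and its version for log-densities (Butucea et al., 2017). These obtain leading constant one for a finite list of candidates. They do so with a concave penalty that cancels part of the curvature of the loss, and so they are not regularized Maxent models. The design of convex regularizers has been studied under other criteria by Chandrasekaran et al. (2012) and Leong et al. (2022), and its limits under Gaussian designs by Celentano & Montanari (2022).

Our proof has two ingredients. The first is a dimension-free inequality that bounds the distance from a symmetrized empirical measure to a convex set, using only population variances and sup-norms. It is modeled on the convex property $(\tau)$ of Maurey (1991), and it controls an offset Rademacher process similar to those of Liang et al. (2015). The second is a pruning of convex bodies, analogous to the extraction of a subgraph of large minimum degree. The principle that risk is governed by the distance from the noise to a subdifferential is known from Gaussian denoising (Oymak & Hassibi, 2016).

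Section 2 presents the density estimation results, Section 3 the conditional case, and Section 4 the lower bounds. All proofs are in the appendices.

## 2. Structural Maxent with block norms

### 2.1. Optimization problem

Let $\mathcal X$ be a finite set and $\mathsf p_0$ a positive distribution on it. For $f\colon\mathcal X\to\mathbb R$, write $\|f\|^2=\mathrm E_{\mathsf p_0}[f^2]$. The sample $S$ consists of $m$ independent draws from a distribution $\mathcal D$. The letter $c$ denotes a positive universal constant, which may vary between statements. None of our bounds depends on $|\mathcal X|$.

We are given feature blocks $\mathbf\Phi_k\colon\mathcal X\to\mathbb R^{N_k}$, with $N_k\ge1$ and $k\in[1,p]$. The features within a block are linearly independent. Different blocks may be related in any way, and may share features. We fix weights $\pi_k>0$ with $\sum_k\pi_k\le1$ and a number $\kappa\ge1$, and set
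$$\tau_k=N_k+\log\frac1{\pi_k},\qquad n=\lceil\kappa\rceil m .$$

For $\mathbf w=(\mathbf w_1,\dots,\mathbf w_p)$, let $\mathbf w\cdot\mathbf\Phi=\sum_k\mathbf w_k\cdot\mathbf\Phi_k$ and $\mathsf p_{\mathbf w}\propto\mathsf p_0e^{\mathbf w\cdot\mathbf\Phi}$. The empirical and expected log-losses are $L_S(\mathbf w)=-\mathrm E_S[\log\mathsf p_{\mathbf w}]$ and $L_{\mathcal D}(\mathbf w)=-\mathrm E_{\mathcal D}[\log\mathsf p_{\mathbf w}]$.

Let $\Lambda\ge1$, and let $\mathcal W$ be a nonempty closed convex set on which $\|\mathbf w\cdot\mathbf\Phi\|_\infty\le\Lambda$. We study the problem
$$\min_{\mathbf w\in\mathcal W}\ L_S(\mathbf w)+\Omega(\mathbf w),\qquad \Omega(\mathbf w)=\sum_{k=1}^p\Omega_k(\mathbf w_k),\tag{1}$$
where each $\Omega_k$ is a norm. Without the restriction to $\mathcal W$, this is the dual of minimizing $D(\mathsf p\parallel\mathsf p_0)$ subject to $\mathrm E_{\mathsf p}[\mathbf\Phi_k]-\mathrm E_S[\mathbf\Phi_k]$ lying in the dual unit ball of $\Omega_k$ for all $k$. In Cortes et al. (2015), these balls are cubes.

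A pair $(\mathbf w,k)$ is *admissible* if $\mathbf w\in\mathcal W$ and $\|\mathbf w_k\cdot\mathbf\Phi_k\|_\infty\le\Lambda$. The second condition follows from the first when $\mathbf w$ is supported on block $k$.

### 2.2. Generalization bound

For density estimation we center the features under $\mathsf p_0$, which does not change $\mathsf p_{\mathbf w}$.

**Theorem 1.** *Assume that all features have mean zero under $\mathsf p_0$. There exist norms $\Omega_1,\dots,\Omega_p$, depending only on $\mathsf p_0$, the features, $(\pi_k)_k$, $m$ and $\kappa$, that satisfy*
$$\Omega_k(\mathbf w_k)\le c\sqrt{\frac{\kappa\tau_k}{m}}\,\|\mathbf w_k\cdot\mathbf\Phi_k\|+c\,\frac{\tau_k}{m}\,\|\mathbf w_k\cdot\mathbf\Phi_k\|_\infty\tag{2}$$
*and have the following property. Fix any $\mathcal D\le\kappa\mathsf p_0$, any $\Lambda$ and $\mathcal W$ as above, any admissible pair $(\mathbf w,k)$ with $\mathsf p_{\mathbf w}\ge\mathsf p_0/\rho$, and any $\delta\in(0,1)$. Then, with probability at least $1-\delta$, every solution $\widehat{\mathbf w}$ of (1) satisfies*
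$$L_{\mathcal D}(\widehat{\mathbf w})\le L_{\mathcal D}(\mathbf w)+2\sum_{j\ne k}\Omega_j(\mathbf w_j)+c\,\kappa\rho\Lambda^2\,\frac{\tau_k+\log\frac1\delta}{m}.\tag{3}$$

The condition on $\mathsf p_{\mathbf w}$ always holds with $\rho=e^{2\Lambda}$. If $\mathbf w$ is supported on one block, the sum in (3) vanishes and we obtain a model selection inequality with leading constant one. For a general $\mathbf w$, one block of our choice is charged at the rate $1/m$, and the others at the slower rate (2).

For example, let $\mathcal X=\{0,1\}^d$. Associate to each decision tree with $\ell\ge2$ nonempty leaves the block formed by the centered indicators of $\ell-1$ of its leaves. There are at most $(4d)^{\ell-1}$ such trees, so we may take $\pi_k=(8d)^{-(\ell-1)}$. For fixed $\kappa$ and $\Lambda$, the single problem (1) then competes with every tree with real leaf values in $\mathcal W$, of any size $\ell$, at the rate $\ell\log(2d)/m$. Similarly, blocks made of $s$ monomials of degree at most $r$ give the rate $sr\log(2d)/m$.

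### 2.3. Algorithm

Theorem 1 is a statistical result. The number of blocks can be exponential in $d$, and we do not claim that the norms can be computed efficiently. When the blocks are single features, however, only $p$ numbers are needed, and they can be found by simulation from the prior.

**Theorem 2.** *Assume that $N_k=1$ and $\|\Phi_k\|_\infty=1$ for all $k$, and let $\delta_0\in(0,1)$. The algorithm of Figure 1 (Appendix D) does not use $S$. Its numbers of operations, feature evaluations and draws from $\mathsf p_0$ are polynomial in $n$, $1/\min_k\pi_k$ and $\log(1/\delta_0)$. Redefine $\tau_k=\log(64n/\pi_k)$. With probability at least $1-\delta_0$, the algorithm returns slacks $0\le\beta_k\le c\sqrt{\kappa\tau_k/m}$ such that the guarantees (3) and (4), each under its own assumptions, hold for $\Omega_k(w_k)=\beta_k|w_k|$.*

If $\mathcal W$ is the $L_1$ ball of radius $\Lambda$, a Lagrange multiplier shows that $\widehat{\mathbf w}$ solves the unconstrained Structural Maxent problem with slacks $\beta_k+\beta$, for some sample-dependent $\beta\ge0$.

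## 3. Conditional models

In this section, the sample consists of $m$ independent pairs $(x_i,y_i)\sim\mathcal D$, and $\mathsf p_0$ is a reference distribution for the inputs. The features need not be centered. Let $\ell(t,y)$ be $M$-Lipschitz and $\alpha$-strongly convex in $t\in[-\Lambda,\Lambda]$, with $\alpha>0$ and $\ell(0,y)$ integrable. We now write $L_S(\mathbf w)$ and $L_{\mathcal D}(\mathbf w)$ for the empirical and expected values of $\ell(\mathbf w\cdot\mathbf\Phi(x),y)$.

Binary conditional Maxent corresponds to the logistic loss, with $M=1$ and $\alpha=e^{-\Lambda}/4$. The squared loss with bounded labels and the exponential loss are also covered.

**Theorem 3.** *The construction of Theorem 1 gives norms, independent of the loss, that satisfy (2) and have the following property. Assume that the input marginal satisfies $\mathsf p_0/\rho\le\mathcal D_{\mathcal X}\le\kappa\mathsf p_0$. For any fixed admissible pair $(\mathbf w,k)$, with probability at least $1-\delta$, every minimizer $\widehat{\mathbf w}$ of $L_S+3M\Omega$ over $\mathcal W$ satisfies*
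$$L_{\mathcal D}(\widehat{\mathbf w})\le L_{\mathcal D}(\mathbf w)+6M\sum_{j\ne k}\Omega_j(\mathbf w_j)+c\,\frac{\kappa\rho M^2}{\alpha}\,\frac{\tau_k+\log\frac1\delta}{m}.\tag{4}$$

This bounds the loss on new inputs, with no model for the labels. If unlabeled data are available, the algorithm of Theorem 2 can be run with $\mathsf p_0=\mathcal D_{\mathcal X}$, so that $\kappa=\rho=1$ for every input distribution.

## 4. Lower bounds

The first result shows that tuning a common slack cannot replace our construction. It is in the spirit of the regression examples of Zhang et al. (2017).

**Theorem 4.** *Let $r=\lceil\sqrt m\rceil$, let $\mathsf p_0$ be uniform on $\{-1,+1\}^{r+1}$, and let $\mathcal D\propto\mathsf p_0e^{x_0}$. Take as features $x_0$ and $x_0\pm x_i$, $i\in[1,r]$. With probability at least $1/12$, for every $\beta\ge0$, every minimizer of $L_S(\mathbf w)+\beta\|\mathbf w\|_1$ satisfies $D(\mathcal D\parallel\mathsf p_{\widehat{\mathbf w}})\ge c/\sqrt m$. The same holds under a constraint $\|\mathbf w\cdot\mathbf\Phi\|_\infty\le\Lambda$ with $\Lambda\ge2$.*

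For these features, Theorem 1 applies with single-feature blocks, $\kappa=\Lambda=2$ and $\rho=5$. It gives the rate $\log(m)/m$ with a weighted $L_1$ penalty.

The second result shows that the density ratio cannot be removed from (3). Its mechanism is a conflict between suppressing noise and biasing strong signals, of the kind studied for least squares by Bellec (2018).

**Theorem 5.** *Let $4096\le N\le\sqrt m$, let $\mathsf p_0$ be uniform on $\{-1,+1\}^N$, and take the coordinates as features. Consider the targets $\mathsf p_0$ and $\mathsf p_{a\mathbf e_i}$, $i\in[1,N]$, where $\tanh a=1-1/N$. For every proper convex function $\Omega\colon\mathbb R^N\to\mathbb R\cup\{+\infty\}$ chosen independently of $S$, one of these targets $\mathcal D$ is such that, with probability at least $1/4$, every minimizer of $L_S+\Omega$ satisfies*
$$D(\mathcal D\parallel\mathsf p_{\widehat{\mathbf w}})\ge10^{-6}N/m .$$

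Here $\kappa=2$, $\rho=N$ and $\Lambda=a\le\log N$, so Theorem 1 gives $O(\rho\log^3(\rho)/m)$. The dependence on $\rho$ is therefore optimal up to logarithms for $\rho\le\sqrt m$.

## 5. Conclusion

Under bounded density ratios, one Maxent problem with a suitable fixed norm has the statistical rate of an exhaustive search over models. It remains open whether such norms can be evaluated efficiently for implicitly given families, such as all decision trees.

## A. Comparison inequality

We view $z\in\mathbb R^{\mathcal X}$ as a signed measure and write $z(v)=\sum_xz[x]v(x)$. The unit mass at $x$ is $\mathbf e_x$. Let $\xi_j=\sum_{i=1}^j\sigma_i\mathbf e_{x_i}$, where the points $x_i\sim\mathsf p_0$ and the uniform signs $\sigma_i$ are all independent, and let $\xi=\xi_n$.

For a nonempty compact set $K$ of signed measures, let $h_K(v)=\max_{z\in K}z(v)$. For $t\ge0$, define
$$\Psi_t(z,K)=\max_{\|v\|_\infty\le1/40}\big\{z(v)-h_K(v)-t\|v\|^2\big\}.$$
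This function is nonnegative, vanishes for $z\in K$, and is jointly convex in $(z,t)$.

**Lemma 6** (Comparison inequality)**.** *For every such $K$ and every $t\ge0$,*
$$\mathrm E\big[e^{\Psi_{t+40n}(\xi,K)}\big]\;\mathrm E\big[e^{-\Psi_t(2\xi,K)}\big]\le1 .$$

*Proof.* We omit $K$ from the notation and set $b=1/40$. Define $F^j_t(z)=\log\mathrm E[e^{\Psi_t(z+\xi_j)}]$, which is jointly convex in $(z,t)$ by Hölder's inequality. It suffices to prove that, for all $j$, $z$ and $t\ge0$,
$$\mathop{\mathrm E}_{\sigma,x}\big[e^{-F^j_t(z+2\sigma\mathbf e_x)}\big]\le e^{-F^{j+1}_{t+40}(z)},\tag{5}$$
where $x\sim\mathsf p_0$ and $\sigma$ is an independent sign. Indeed, applying (5) to one summand of $2\xi$ at a time gives $\mathrm E[e^{-F^0_t(2\xi)}]\le e^{-F^n_{t+40n}(0)}$, which is the claim.

Let $A=F^j_{t+80}(z)$ and $Y=F^j_{t+40}(z+\sigma\mathbf e_x)-A$. By definition, $e^{F^{j+1}_{t+40}(z)}=e^A\,\mathrm E[e^Y]$. The point $(z+\sigma\mathbf e_x,t+40)$ is the midpoint of $(z,t+80)$ and $(z+2\sigma\mathbf e_x,t)$, so
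$$F^j_t(z+2\sigma\mathbf e_x)\ge A+2Y.$$
Thus, (5) will follow from $\mathrm E[e^Y]\,\mathrm E[e^{-2Y}]\le1$.

For each value of $\xi_j$, choose a maximizer $v$ in the definition of $\Psi_{t+80}(z+\xi_j)$. Then
$$\sigma v(x)+40\|v\|^2\le\Psi_{t+40}(z+\sigma\mathbf e_x+\xi_j)-\Psi_{t+80}(z+\xi_j)\le b+40b^2=2b .$$
Let $\bar v$ be the mean of $v$ when the law of $\xi_j$ is reweighted in proportion to $e^{\Psi_{t+80}(z+\xi_j)}$. By Jensen's inequality,
$$\sigma\bar v(x)+40\|\bar v\|^2\le Y\le2b .$$
The variable $U=Y-\sigma\bar v(x)$ therefore lies in $[\|\bar v\|^2/b,\,3b]$ and has the same mean as $Y$. It follows that
$$\mathrm E[Y^2]\le2\|\bar v\|^2+2\,\mathrm E[U^2]\le(2b+6b)\,\mathrm E[U]=\tfrac15\,\mathrm E[Y].$$
Since $|2Y|\le1$ and $e^y\le1+y+y^2$ for $|y|\le1$, we obtain
$$\log\mathrm E[e^Y]+\log\mathrm E[e^{-2Y}]\le-\mathrm E[Y]+5\,\mathrm E[Y^2]\le0.\qquad\square$$

We measure the distance from the noise to $K$ by
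$$\Gamma(K)=\log\mathrm E\big[e^{\Psi_{42n}(\xi,K)}\big],$$
with $\Gamma(\emptyset)=+\infty$. Lemma 6 with $t=2n$ yields
$$\Pr[2\xi\in K]\le\mathrm E\big[e^{-\Psi_{2n}(2\xi,K)}\big]\le e^{-\Gamma(K)}.\tag{6}$$

## B. Construction of the norms

Let $V_k$ be the span of the features of block $k$. Seminorms $\omega_k$ on the spaces $V_k$ are said to be *tight* if, for every $k$ and every $f\in V_k$, there is a nonempty compact set $K$ such that:

- (T1) $|z(f')|\le\omega_j(f')$ for all $z\in K$, all $j$ and all $f'\in V_j$;
- (T2) $z(f)\ge\omega_k(f)-10^3\tau_k\|f\|_\infty$ for all $z\in K$;
- (T3) $\Gamma(K)\le10^3\tau_k$.

Thus $K$ is a set of approximate subgradients at $f$ that lies close to the noise.

**Theorem 7.** *There exist tight norms with $\omega_k(f)\le62\sqrt{n\tau_k}\,\|f\|+320\,\tau_k\|f\|_\infty$ for all $k$ and all $f\in V_k$.*

*Proof.* Equip signed measures with the Euclidean norm $|z|^2=\sum_xz[x]^2/(n\mathsf p_0[x])$. Then $z(v)$ is the inner product of $z$ with the measure $n\mathsf p_0v$, whose norm is $\sqrt n\|v\|$. Let $P_k$ be the orthogonal projection onto $E_k=\{n\mathsf p_0f\colon f\in V_k\}$, so that $(P_kz)(f)=z(f)$ for $f\in V_k$. Let $G$ be a standard Gaussian vector for this Euclidean structure, independent of $\xi$, and set
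$$\eta=2\xi+G .$$
Define two symmetric convex bodies in $E_k$:
$$B_k=\{u\colon|u|\le62\sqrt{\tau_k}\},\qquad Q_k=\{u\colon u(f)\le320\,\tau_k\|f\|_\infty\text{ for all }f\in V_k\}.$$
On $V_k$, the support function of $B_k+Q_k$ is the bound in the statement.

*Step 1: the initial set.* Fix $k$, and let $K$ be the set of values $z$ of $2\xi$ with $|P_kz|^2\le8N_k$. Since $\mathrm E|P_k\xi|^2=N_k$, we have $\Pr[2\xi\in K]\ge1/2$. Lemma 6 with $t=0$ gives $\mathrm E[e^{\Psi_{40n}(\xi,K)}]\le2$. Hence, with probability at least $1-2e^{-4\tau_k}$, every $v\in V_k$ with $\|v\|_\infty\le1/40$ satisfies
$$\xi(v)\le\sqrt{8n\tau_k}\,\|v\|+40n\|v\|^2+4\tau_k .$$
For nonzero $f\in V_k$, apply this to $v=sf$, where $s$ is the smaller of $1/(40\|f\|_\infty)$ and $\sqrt{\tau_k/(10n)}/\|f\|$. Dividing by $s$ gives
$$\xi(f)\le29\sqrt{n\tau_k}\,\|f\|+160\,\tau_k\|f\|_\infty .$$
By Gaussian concentration, $|P_kG|\le\sqrt{N_k}+\sqrt{8\tau_k}\le4\sqrt{\tau_k}$ with probability at least $1-e^{-4\tau_k}$. Comparing support functions, we obtain
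$$\Pr[P_k\eta\notin B_k+Q_k]\le3e^{-4\tau_k}\le\pi_k/8 .$$
Choose $R$ with $\Pr[|\eta|>R]\le1/8$, and let
$$C^0=\{z\colon|z|\le R\text{ and }P_kz\in B_k+Q_k\text{ for all }k\}.$$
This set is compact, convex and symmetric, and $\Pr[\eta\in C^0]\ge3/4$.

*Step 2: pruning.* For a compact convex symmetric set $C$ and $u\in E_k$, define the slice at $u$ and the set of good positions by
$$C[k,u]=\{z\in C\colon P_kz\in u+Q_k\},\qquad U_k(C)=\{u\in E_k\colon\Gamma(C[k,u])\le10^3\tau_k\}.$$
The slice at a convex combination of two positions contains the same combination of the two slices. Thus $h_{C[k,u]}(v)$ is concave in $u$, and $\Gamma(C[k,u])$ is convex in $u$. It follows that $U_k(C)$ is convex. It is bounded because $C$ is, and symmetric because $C$, $Q_k$ and the law of $\xi$ are.

We will also use the following limit property:
$$\text{if }C^t\downarrow C,\ \ u_t\in U_k(C^t)\text{ and }u_t\to u,\text{ then }u\in U_k(C).\tag{7}$$
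To see this, note that any sequence $z_t\in C^t[k,u_t]$ has limit points, all of which lie in $C[k,u]$. Hence this slice is nonempty, and $\limsup_th_{C^t[k,u_t]}(v)\le h_{C[k,u]}(v)$ for every $v$. Since $\xi$ takes finitely many values, $\Gamma(C[k,u])\le\liminf_t\Gamma(C^t[k,u_t])$, which proves (7). Taking $C^t=C$ shows that $U_k(C)$ is closed.

Now define
$$C^{t+1}=\{z\in C^t\colon P_kz\in U_k(C^t)+Q_k\text{ for all }k\},\qquad C=\bigcap_{t\ge0}C^t .$$
All these sets are compact, convex and symmetric. We show next that $C$ is not empty.

*Step 3: the mass removed.* Fix $k$. Let $Z_k$ be the set of all $z$ such that, for some $t$, $z\in C^t$ and $P_kz\notin U_k(C^t)+Q_k$. Then $C^0\setminus C\subseteq\bigcup_kZ_k$.

For $u\in E_k$, let $t(u)$ be the first $t$ with $u\notin U_k(C^t)$, and let $K_u=C^{t(u)}[k,u]$. If there is no such $t$, let $K_u=\emptyset$. In both cases $\Gamma(K_u)>10^3\tau_k$, and the set $\{(u,z)\colon z\in K_u\}$ is Borel.

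Suppose that $z\in Z_k$, with witness $t$. Every $u\in P_kz+Q_k$ lies outside $U_k(C^t)$, so $t(u)\le t$ and $z\in K_u$. All such $u$ belong to $B_k+2Q_k$. Writing vol for Lebesgue measure on $E_k$, Fubini's theorem gives
$$\operatorname{vol}(Q_k)\Pr[\eta\in Z_k]\le\int_{B_k+2Q_k}\Pr[\eta\in K_u]\,du.\tag{8}$$

To bound the integrand, fix $u$ with $K=K_u\neq\emptyset$. Write $\eta=\zeta+g$, where $g=P_kG$ and $\zeta=2\xi+(I-P_k)G$ are independent. If $\zeta+g\in K$, then for every $v$,
$$\zeta(v)-h_K(v)\le-g(v)\le|g|^2/4+n\|v\|^2 .$$
Thus this event forces both $|g|^2/4\ge\Psi_n(\zeta,K)$ and $g\in u-P_k\zeta+Q_k$.

Let $\gamma$ be the law $\mathcal N(0,2I)$ on $E_k$. The density of $g$ with respect to $\gamma$ is $2^{N_k/2}e^{-|g|^2/4}$. By Anderson's inequality, no translate of the symmetric convex set $Q_k$ has larger $\gamma$-measure than $Q_k$. Therefore,
$$\Pr[\eta\in K\mid\zeta]\le2^{N_k/2}\,\gamma(Q_k)\,e^{-\Psi_n(\zeta,K)} .$$
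Given $\xi$, let $v$ attain the maximum in $\Psi_{2n}(2\xi,K)$. Then
$$\Psi_n(\zeta,K)\ge\Psi_{2n}(2\xi,K)+((I-P_k)G)(v)+n\|v\|^2 .$$
The middle term is a centered Gaussian variable of variance at most $n\|v\|^2$, so $\mathrm E[e^{-\Psi_n(\zeta,K)}\mid\xi]\le e^{-\Psi_{2n}(2\xi,K)}$. With (6), this yields
$$\Pr[\eta\in K_u]\le2^{N_k/2}\,\gamma(Q_k)\,e^{-10^3\tau_k}.\tag{9}$$

It remains to bound the volume of the domain in (8). If $u\in u_1+2Q_k$ with $u_1\in B_k$, then $u+3Q_k\supseteq u_1+Q_k$. A change of variables, the symmetry of $Q_k$ and Jensen's inequality give
$$\gamma(u+3Q_k)\ge\gamma(u_1+Q_k)\ge e^{-|u_1|^2/4}\gamma(Q_k)\ge e^{-961\tau_k}\gamma(Q_k).$$
Since $\int_{E_k}\gamma(u+3Q_k)\,du=3^{N_k}\operatorname{vol}(Q_k)$, we obtain
$$\operatorname{vol}(B_k+2Q_k)\,\gamma(Q_k)\le3^{N_k}e^{961\tau_k}\operatorname{vol}(Q_k).\tag{10}$$
Combining (8), (9) and (10),
$$\Pr[\eta\in Z_k]\le(3\sqrt2)^{N_k}e^{-39\tau_k}\le\pi_k/8 .$$
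Hence $\Pr[\eta\in C]\ge5/8$. As $\eta$ has a density, $C$ has nonempty interior and $h_C$ is a norm.

*Step 4: tightness.* Let $\omega_k$ be the restriction of $h_C$ to $V_k$. The stated upper bound follows from $C\subseteq C^0$.

Given $f\in V_k$, choose $z^*\in C$ with $z^*(f)=\omega_k(f)$. For every $t$, since $z^*\in C^{t+1}$, there is $u_t\in U_k(C^t)\cap(P_kz^*+Q_k)$. Passing to a subsequence and using (7), we find $u\in U_k(C)\cap(P_kz^*+Q_k)$.

The set $K=C[k,u]$ satisfies (T3) by the choice of $u$, and (T1) because $K\subseteq C=-C$. Finally, each $z\in K$ has $P_k(z^*-z)\in2Q_k$, so $z(f)\ge\omega_k(f)-640\,\tau_k\|f\|_\infty$. This gives (T2). $\square$

## C. Learning guarantees

In this section, we show that any tight seminorms yield (3) and (4). We first pass from the reference noise $\xi$ to the sample. Let $\varphi(x,y,t)$ be $1$-Lipschitz in $t$, with $\varphi(x,y,0)=0$. Write $\varphi_v(x,y)=\varphi(x,y,v(x))$ and
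$$\Delta(v)=m\big(\mathrm E_{\mathcal D}[\varphi_v]-\mathrm E_S[\varphi_v]\big).$$
In density estimation the label $y$ is absent.

**Lemma 8.** *Assume that $\mathcal D_{\mathcal X}\le\kappa\mathsf p_0$. Let $K$ be nonempty and compact, and let $0<s\le1/(320\Lambda)$. With probability at least $1-\delta$, every $v$ with $\|v\|_\infty\le2\Lambda$ satisfies*
$$\Delta(v)\le4h_K(v)+672\,sn\|v\|^2+\frac{\Gamma(K)+\log\frac1\delta}{s}.$$

*Proof.* Let $\Theta(v)=4h_K(v)+672\,sn\|v\|^2$. All suprema below are over $\|v\|_\infty\le2\Lambda$. Symmetrization with a second sample, followed by splitting $\Theta$ into two halves and using convexity, gives
$$\mathrm E\exp\Big(s\sup_v[\Delta(v)-\Theta(v)]\Big)\le\mathrm E\exp\Big(s\sup_v\Big[2\sum_{i=1}^m\sigma_i\varphi_v(x_i,y_i)-\Theta(v)\Big]\Big).\tag{11}$$

The contraction argument of Ledoux & Talagrand (1991) applies in the presence of $\Theta$. To check this, let $\psi$ be $1$-Lipschitz with $\psi(0)=0$, and let $(a,t)$ range over a bounded subset of $\mathbb R^2$. The two numbers $\sup(a\pm\psi(t))$ have a maximum and a sum no larger than those of the two numbers $\sup(a\pm t)$. Since the exponential is convex and increasing, the sum of their exponentials is also no larger. Applying this to one sign at a time, we bound (11) by $\mathrm E[H(\xi'/2)]$, where
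$$\xi'=\sum_{i=1}^m\sigma_i\mathbf e_{x_i}\ \text{ with }x_i\sim\mathcal D_{\mathcal X},\qquad H(z)=\exp\Big(s\sup_v[4z(v)-\Theta(v)]\Big).$$
The function $H$ is convex.

We now couple $\xi'$ with $\xi$. Divide the $n$ summands of $\xi$ into $m$ groups of size $r=\lceil\kappa\rceil$. Mark a summand located at $x$ with probability $\mathcal D_{\mathcal X}[x]/(r\mathsf p_0[x])$. A group contains a mark with probability $q=1-(1-1/r)^r\ge1/2$, and the location of its first marked summand then has law $\mathcal D_{\mathcal X}$. Form $\xi'$ from these first marked summands, using a fresh signed draw from $\mathcal D_{\mathcal X}$ for each unmarked group.

Conditionally on the summands of $\xi'$, the mean of $\xi$ is $q\xi'$. The function $t\mapsto\mathrm E[H(t\xi')]$ is convex and even, so Jensen's inequality gives
$$\mathrm E[H(\xi'/2)]\le\mathrm E[H(q\xi')]\le\mathrm E[H(\xi)].$$
Finally, the substitution $v'=4sv$, for which $\|v'\|_\infty\le1/40$, shows that $H(\xi)\le e^{\Psi_{42n}(\xi,K)}$. Thus (11) is at most $e^{\Gamma(K)}$, and Markov's inequality concludes the proof. $\square$

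*Proof of Theorems 1 and 3.* Take the norms of Theorem 7 and set
$$\Omega_k(\mathbf w_k)=\frac4m\,\omega_k(\mathbf w_k\cdot\mathbf\Phi_k).\tag{12}$$
Since $n\le2\kappa m$, (2) holds. Let $\lambda=1$ for Theorem 1 and $\lambda=3M$ for Theorem 3, so that $\widehat{\mathbf w}$ minimizes $L_S+\lambda\Omega$ over $\mathcal W$. Write $f_j=\mathbf w_j\cdot\mathbf\Phi_j$, $f=\sum_jf_j$ and $v=\widehat{\mathbf w}\cdot\mathbf\Phi-f$. Note that $\|v\|_\infty\le2\Lambda$.

As in the analysis of $Q$-aggregation (Lecué & Rigollet, 2014), we compare the solution with a point on the segment joining it to $\mathbf w$. Let $\bar{\mathbf w}=(\widehat{\mathbf w}+\mathbf w)/2$. Optimality and the convexity of $\Omega$ give
$$2\big(L_S(\widehat{\mathbf w})-L_S(\bar{\mathbf w})\big)+\lambda\big(\Omega(\widehat{\mathbf w})-\Omega(\mathbf w)\big)\le0 .$$
With $J=L_{\mathcal D}(\widehat{\mathbf w})+L_{\mathcal D}(\mathbf w)-2L_{\mathcal D}(\bar{\mathbf w})$, this can be rewritten as
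$$L_{\mathcal D}(\widehat{\mathbf w})-L_{\mathcal D}(\mathbf w)\le\frac\lambda m\Delta(v)-J-\lambda\big(\Omega(\widehat{\mathbf w})-\Omega(\mathbf w)\big).\tag{13}$$
Here $\varphi(x,t)=-t$ for Theorem 1, while for Theorem 3
$$\varphi(x,y,t)=\frac2{3M}\big[\ell(f(x)+t,y)-\ell(f(x)+t/2,y)\big].$$
In the second case we extend $\ell$ to $\mathbb R$ by clipping its first argument to $[-\Lambda,\Lambda]$. Both functions are $1$-Lipschitz in $t$ and vanish at $t=0$.

We claim that $J\ge a\|v\|^2$, with $a=1/(36\rho\Lambda^2)$ for Theorem 1 and $a=\alpha/(4\rho)$ for Theorem 3. The second case follows from strong convexity and $\mathcal D_{\mathcal X}\ge\mathsf p_0/\rho$. For the first, let $u=\log(\mathsf p_{\widehat{\mathbf w}}/\mathsf p_{\mathbf w})$, which differs from $v$ by a constant and satisfies $|u|\le4\Lambda$. Using $-\log t\ge1-t$ and $|e^{u/2}-1|\ge|u|/(2+|u|)$, we can write
$$J=-2\log\sum_x\sqrt{\mathsf p_{\widehat{\mathbf w}}[x]\,\mathsf p_{\mathbf w}[x]}\ \ge\ \mathrm E_{\mathsf p_{\mathbf w}}\big[(e^{u/2}-1)^2\big]\ \ge\ \frac{\|u\|^2}{36\rho\Lambda^2}.$$
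Since $v$ has mean zero under $\mathsf p_0$, $\|u\|\ge\|v\|$, which proves the claim.

Next, let $K$ be the set that tightness provides for $f_k$. It does not depend on the sample. For every $z\in K$, (T1) and (T2) give
$$\frac m4\Omega(\widehat{\mathbf w})\ge z(f+v),\qquad\frac m4\Omega(\mathbf w)\le z(f)+10^3\tau_k\Lambda+2\sum_{j\ne k}\omega_j(f_j).$$
Subtracting and maximizing over $z\in K$ yields
$$\Omega(\widehat{\mathbf w})-\Omega(\mathbf w)\ge\frac4mh_K(v)-\frac{4\cdot10^3\tau_k\Lambda}m-2\sum_{j\ne k}\Omega_j(\mathbf w_j).\tag{14}$$

Apply Lemma 8 with $s=a/(1344\,\kappa\lambda)$. This is allowed because $a/\lambda\le1/\Lambda$ in both cases; for Theorem 3, the assumptions on $\ell$ imply $\alpha\Lambda\le M$. When we insert the lemma and (14) into (13), the terms in $h_K(v)$ cancel. The quadratic term is absorbed by $J$, since $672\,\lambda sn/m\le a$. Thus, with probability at least $1-\delta$,
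$$L_{\mathcal D}(\widehat{\mathbf w})-L_{\mathcal D}(\mathbf w)\le2\lambda\sum_{j\ne k}\Omega_j(\mathbf w_j)+\frac\lambda m\Big[4\cdot10^3\tau_k\Lambda+\frac{10^3\tau_k+\log\frac1\delta}s\Big].$$
As $\Lambda\le1/s$, the last term is at most $c\,\kappa\lambda^2(\tau_k+\log\frac1\delta)/(am)$. This proves (3) and (4). $\square$

## D. Algorithm

In this section $N_k=1$ and $\tau_k=\log(64n/\pi_k)$. For a vector $\mathbf b$ of nonnegative integers, let $C(\mathbf b)$ be the set of values $z$ of $2\xi$ with $|z(\Phi_k)|\le b_k$ for all $k$. Its $k$th outer layer is
$$A_k(\mathbf b)=\{z\in C(\mathbf b)\colon|z(\Phi_k)|>b_k-1\}.$$

```
TightenSlacks
1  b_k ← 2n for all k
2  loop
3      draw T new independent copies of 2ξ
4      if, for some k with b_k ≥ 1, fewer than ε_k·T copies lie in A_k(b)
5          then b_k ← b_k − 1 for one such k
6          else return β_k = 4·b_k/m for all k
```

*Figure 1.* Computation of the slacks, with $\epsilon_k=\pi_k/(16n)$ and $T=\lceil6\log(3np^2/\delta_0)/\min_k\epsilon_k\rceil$.

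*Proof of Theorem 2.* There are at most $2np+1$ rounds and $p\le1/\min_k\pi_k$, which gives the running time. By Chernoff's bound and a union bound, with probability at least $1-\delta_0$ the following holds in every round and for every $k$. A layer with frequency below $\epsilon_k$ has probability at most $2\epsilon_k$, and any other layer has probability at least $\epsilon_k/2$. We work on this event.

Initially, $C(\mathbf b)$ has probability one. Each decrement removes exactly one layer, so the total probability removed is at most $\sum_k2n\cdot2\epsilon_k\le1/4$. At termination, every layer has probability at least $\epsilon_k/2$. This follows from the stopping rule if $b_k\ge1$, and from $A_k(\mathbf b)=C(\mathbf b)$ if $b_k=0$.

By symmetry, each of the two sets
$$K_k^\pm=\{z\in C(\mathbf b)\colon\pm z(\Phi_k)\ge b_k-1\}$$
has probability at least $\epsilon_k/4=e^{-\tau_k}$. By (6), $\Gamma(K_k^\pm)\le\tau_k$. The seminorms $\omega_k(w\Phi_k)=b_k|w|$ are therefore tight, with $K=K_k^+$ for $w\ge0$ and $K=K_k^-$ for $w<0$. Formula (12) gives $\Omega_k(w)=\beta_k|w|$, and the proofs of (3) and (4) used only tightness.

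Finally, if $b_k\ge1$, Hoeffding's inequality gives $\epsilon_k/2\le2e^{-(b_k-1)^2/(8n)}$. Hence $b_k\le1+\sqrt{8n\tau_k}$, which is the stated bound on $\beta_k$. $\square$

## E. Lower bounds

In this section, $\bar x_i$ denotes the sample mean of the $i$th coordinate. For a uniform sign coordinate, $\mathrm E[\bar x_i^2]=1/m$ and $\mathrm E[\bar x_i^4]\le3/m^2$.

*Proof of Theorem 4.* Write $\widehat{\mathbf w}\cdot\mathbf\Phi=ax_0+\sum_{i=1}^ru_ix_i$. Both $\mathcal D$ and $\mathsf p_{\widehat{\mathbf w}}$ are product distributions, and coordinate $i\ge1$ contributes $\log\cosh u_i$ to their relative entropy. If $|a-1|\ge1/2$, coordinate $0$ contributes at least a constant. If $\|\mathbf u\|_1\ge1/2$, the other coordinates contribute at least $r\log\cosh\frac1{2r}\ge c/\sqrt m$, by convexity.

In the remaining case, $\|\mathbf u\|_1<1/2<a<3/2$, so the sup-norm constraint is inactive. Every weight vector representing this function has $L_1$ norm at least $a$. The value $a$ is attained by
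$$(a-\|\mathbf u\|_1)\,x_0+\sum_{i=1}^r|u_i|\,\big(x_0+\operatorname{sgn}(u_i)x_i\big),$$
and this remains true when $\mathbf u$ is slightly perturbed. Hence $\mathbf u$ is a stationary point of the unpenalized loss, that is, $\tanh u_i=\bar x_i$.

Since $\log\cosh u\ge\frac12\tanh^2u$, the relative entropy is at least $\frac12\sum_{i=1}^r\bar x_i^2$. By the Paley–Zygmund inequality, $\sum_{i=1}^r\bar x_i^2\ge r/(2m)$ with probability at least $1/12$. This event does not depend on $\beta$. $\square$

*Proof of Theorem 5.* Let $\epsilon=10^{-6}$. Call a sample *good* for a target if it admits a minimizer with relative entropy less than $\epsilon N/m$. Suppose that, under every target, the sample is good with probability greater than $3/4$.

For such a minimizer, let $\mathbf t=\tanh\widehat{\mathbf w}$, coordinatewise, and let $\mathbf t^*$ be the mean of the target. Optimality gives $\mathbf g=\bar{\mathbf x}-\mathbf t\in\partial\Omega(\widehat{\mathbf w})$. Pinsker's inequality, applied to each coordinate, gives
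$$\|\mathbf t-\mathbf t^*\|_2^2\le2\epsilon N/m.\tag{15}$$
In particular, $|\widehat w_j|\le2|t_j|$ whenever $t_j^*=0$.

Consider first the target $\mathsf p_0$. By the Paley–Zygmund inequality and symmetry, the independent events $\bar x_j\ge1/(2\sqrt m)$ each have probability at least $3/32$. By Chebyshev's inequality, at least $N/16$ of them occur with probability at least $7/8$. Also, $\|\bar{\mathbf x}\|_2^2\le8N/m$ with probability at least $7/8$. Fix a good sample with both properties. By (15), at most $32\epsilon N$ coordinates have $|t_j|>1/(4\sqrt m)$. Hence there is an index $i$ with $g_i\ge1/(4\sqrt m)$.

Now consider the target $\mathsf p_{a\mathbf e_i}$, whose mean is $\mathbf t^*=(1-1/N)\mathbf e_i$. Its $i$th coordinate has variance at most $2/N$. By the Markov and Chebyshev inequalities, there is a good sample, denoted with primes, such that
$$\|\bar{\mathbf x}'-\mathbf t^*\|_2^2\le\frac{8N}m,\qquad|\bar x_i'-t_i^*|\le\frac4{\sqrt{Nm}}\le\frac1{16\sqrt m}.$$

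The monotonicity of $\partial\Omega$ gives $(\mathbf g'-\mathbf g)\cdot(\widehat{\mathbf w}'-\widehat{\mathbf w})\ge0$. Outside coordinate $i$, the vectors $\mathbf g$ and $\mathbf g'$ have Euclidean norm at most $3\sqrt{N/m}$, and $\widehat{\mathbf w}$ and $\widehat{\mathbf w}'$ have norm at most $2\sqrt{2\epsilon N/m}$. These coordinates thus contribute at most $34\sqrt\epsilon\,N/m\le34\sqrt{\epsilon/m}$ to the inner product. By (15), $\widehat w_i'-\widehat w_i\ge t_i'-t_i\ge1/2$. It follows that
$$g_i'\ge g_i-68\sqrt{\epsilon/m}\ge\frac1{8\sqrt m},\qquad\text{and so}\qquad t_i'=\bar x_i'-g_i'\le t_i^*-\frac1{16\sqrt m}.$$

The event $x_i=-1$ has probability $q=1/(2N)$ under the target, and at least $q+\theta$ under the estimate, where $\theta=1/(32\sqrt m)\le q$. Since the relative entropy dominates the squared Hellinger distance,
$$D(\mathsf p_{a\mathbf e_i}\parallel\mathsf p_{\widehat{\mathbf w}'})\ge\big(\sqrt{q+\theta}-\sqrt q\big)^2\ge\frac{\theta^2}{8q}=\frac N{4096\,m}.$$
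This contradicts the choice of a good sample. $\square$
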